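# Evidential cooperation from finitely many orders of belief

Claude

*Autonomous unpublished manuscript*

## Abstract

In *evidential cooperation in large worlds* (ECL), agents who cannot communicate further each other's values, because doing so is evidence that others will do the same. Treutlein (2023) showed that a coalitionally stable compromise exists among finitely many parties with additively separable utilities. He asks what remains of his model without a commonly known prior, or with a continuum of types.

I show that, for additively separable utilities in $[0,1]$ and finitely many actions, it is enough that a common prior exists. Nobody has to know it. I give an explicit rule that uses only an agent's first $k$ orders of belief. If everyone follows it, then in every type space with a common prior, no coalition of prior probability above $p$ can guarantee each member a gain of $\varepsilon$. For a fixed number of actions and $p\le\varepsilon$, depth $k=O(\varepsilon^{-1}\log(1/p))$ suffices, however many types there are. For small $\varepsilon$, an example with twelve actions shows that this depth is optimal up to a constant factor.

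I then test the two main assumptions. In finite type spaces whose beliefs are consistent only up to a factor $K$, the best multiplicative guarantee of finite-order rules is $K^2$ in the worst case, up to arbitrarily small slack and exceptional probability. With unrestricted beliefs, such rules have no better worst-case guarantee than random play. Finally, with concave but non-separable utilities, a continuum of types can have no measurable approximately stable compromise at all, even under a commonly known prior.

## 1 Introduction

Suppose that many civilizations inhabit causally disconnected parts of a large universe, and that they reason in similar ways. An evidential decision theorist in one of them may then have reason to help the others, since this choice is evidence of being helped in return. This is *evidential cooperation in large worlds* (Oesterheld 2017).

Treutlein (2023) models ECL as a bargaining problem between types of agents. One of his main desiderata is *coalitional stability*: no group should prefer to leave the compromise and cooperate only internally. He proves that stable outcomes exist when utilities are additively separable.

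To pick such an outcome, his agents use a complete shared description of the multiverse, consisting of all types and a prior over them. This is hard to justify in ECL, where the agents have never met. An agent may have a view about which values exist elsewhere, about what their holders believe, and so on for a number of steps. But whether a trade is worthwhile can depend on an arbitrarily long chain of favors. Treutlein leaves open how far ECL breaks down when the shared description is removed. He also asks whether a bargaining procedure can model the agents' reasoning, and whether a continuum of types or non-separable values create new problems.

In this paper, I address these questions by studying *rules* that map an agent's own beliefs to an action. A rule is fixed before the type space is, and it has to work in all type spaces at once.

### 1.1 Summary

#### 1.1.1 The depth of reasoning needed for stability

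Assume additively separable utilities in $[0,1]$, finitely many actions, and a common prior. I describe a procedure in which agents credit those who benefit them and shift their effort toward actions that earn credit. Each round uses two more orders of belief.

The prior probability of any coalition that can guarantee its members a gain of $\varepsilon$ falls exponentially in the number of rounds (Theorem 6). The bound depends only on $\varepsilon$ and the number of actions. In the limit, no coalition of positive probability can gain $\varepsilon$, even with a continuum of value systems.

Up to constants, no rule is faster in the worst case. In a fixed environment, and for $p\le\varepsilon\le1/864$, excluding such coalitions of probability above $p$ takes $\Theta(\varepsilon^{-1}\log(1/p))$ orders of belief (Corollary 9).

#### 1.1.2 Inconsistent priors

Suppose that beliefs in a finite type space agree with a common prior up to a factor $K$. Up to arbitrarily small errors and an unlikely set of types, a finite-order rule can then prevent coalitions from multiplying their payoffs by more than $K^2$. No smaller factor works in all environments (Theorem 11).

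Without any consistency, there is an environment with $m$ actions in which every finite-order rule sometimes leaves *every* type with at most $1/m$ of what all types could have had simultaneously (Proposition 12).

#### 1.1.3 Non-separable values

With continuous concave utilities and finitely many types, a stable outcome exists by a theorem of Scarf (1971). One might hope to pass to a continuum of types by discretizing. Theorem 13 shows that this can fail, even for approximate stability and with a commonly known prior. The example has three actions and finitely many value systems.

### 1.2 Outline

- Section 2 lists my assumptions, and Section 3 introduces the model.
- Section 4 presents the procedure, its guarantee, and the lower bound.
- Section 5 discusses inconsistent priors and non-separable values.
- Section 6 concludes. Three longer arguments are in the appendices.

### 1.3 Related work

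The closest work on ECL is Treutlein (2023), whose payoff model I use. Belief hierarchies are as in Mertens and Zamir (1985). Rubinstein (1989) and Weinstein and Yildiz (2007) show that noncooperative predictions can depend on beliefs of arbitrarily high order. Lipman (2003) shows that a common prior places almost no restriction on finitely many orders of belief. My lower bound is a quantitative construction in that spirit.

The procedure is a variant of *proportional response* (Wu and Zhang 2007). The use of diminishing returns and of relative entropy as a potential comes from Zhang (2011), who proves geometric convergence in markets with fixed budgets. Brânzei, Devanur and Rabani (2021) and Cheung, Cole and Tao (2025) prove convergence in finite exchange economies. Kroer and Peters (2025) treat public goods with fixed budgets. I add a basic income, like the damping in PageRank (Brin and Page 1998), and obtain a bound that is uniform over all type spaces even though budgets are endogenous. The step from prices to stability is the classical argument of Foley (1970).

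Finite-order rules resemble local algorithms on networks (Kuhn, Moscibroda and Wattenhofer 2016; Hutchcroft, Rospuskova and Tamuz 2026). Here the network is the graph of beliefs, and I assume nothing about its degrees or geometry.

Theorem 13 uses the information structure and parity obstruction with which Simon and Tomkowicz (2018) construct a Bayesian game without measurable approximate equilibria. My contribution there is to force the parity relation through coalitional stability with concave utilities. The gadgets for this adapt ideas of Kintali et al. (2013).

## 2 Preliminaries

I make the following assumptions.

1. All agents adopt the same rule. This is the evidential premise of ECL, and I do not derive it.
2. Agents know what each action would do for each value system. They need not know which agents exist.
3. Utilities are bounded and anonymous, and there are finitely many actions. Except in Section 5.2, utilities are additively separable.
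4. A deviating coalition counts only on a baseline contribution from outsiders, as in the $\alpha$-core. I do not require that everyone gain relative to a Nash equilibrium. Treutlein (2023, Sec. 6.2) shows that this requirement can conflict with stability.

All spaces are standard Borel, and all sets and maps are Borel. Logarithms are natural.

## 3 Belief hierarchy model

### 3.1 Formal setup

**Definition 1.** An *environment* consists of a set $\Theta$ of payoff types, a finite set $A$ of actions, and a function $u\colon\Theta\times A\times\Theta\to[0,1]$. A *type space* consists of a set $T$, a map $\theta\colon T\to\Theta$, and a probability kernel $P$ on $T$.

Here $P(t,\cdot)$ is type $t$'s belief about the type of a randomly drawn agent. I write $u(s,a,t):=u(\theta(s),a,\theta(t))$ for the utility that type $s$ produces for type $t$ by taking action $a$. A *profile* is a map $\sigma\colon T\to\Delta(A)$, and its payoffs are
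$$EU_t(\sigma):=\int\sum_a\sigma(s,a)\,u(s,a,t)\,P(t,ds).$$
This is Treutlein's expected utility for $n$ players, divided by $n$, if $P(t,\cdot)$ gives weight $1/n$ to the agent itself.

A probability measure $\pi$ on $T$ is a *common prior* if the measure $\Pi(dt,ds):=\pi(dt)P(t,ds)$ is symmetric. I write $\mathbb E$ for integration against $\pi$.

The main example is a *world prior*. Nature draws a world $\omega$ with population $\mu_\omega\in\Delta(T)$, and $\Pi$ is the average of $\mu_\omega\otimes\mu_\omega$. Every anonymous prior over $n$ players gives one, with $\mu_\omega$ the empirical distribution of types.

A finite type space with a full-support distribution $\pi$ is *$K$-consistent*, for $K\ge1$, if
$$\pi(t)P(t,s)\le K\,\pi(s)P(s,t)\qquad\text{for all }s,t.$$
For $K=1$, this says that $\pi$ is a common prior.

### 3.2 Rules

Let $H_0:=\Theta$ and $H_{k+1}:=H_k\times\Delta(H_k)$. The *hierarchy* $h_k(t)\in H_k$ is defined by $h_0(t):=\theta(t)$ and
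$$h_{k+1}(t):=\big(h_k(t),\ \text{the law of }h_k(s)\text{ for }s\sim P(t,\cdot)\big).$$

**Definition 2.** A *rule of order $k$* is a map $R\colon H_k\to\Delta(A)$. In each type space, it induces the profile $t\mapsto R(h_k(t))$. A rule of *infinite order* may depend on the whole sequence $(h_k(t))_k$.

A rule has no access to $T$ or $\pi$.

### 3.3 Coalitional stability

A *coalition* is a nonempty set $S\subseteq T$. By playing $\tau$, it secures for its member $t$ the payoff
$$EU^S_t(\tau):=\int_S\sum_a\tau(s,a)\,u(s,a,t)\,P(t,ds).$$
We may subtract $\min_a u(\theta,a,\theta')$ from each $u(\theta,\cdot,\theta')$, which shifts each type's payoff by a constant. After this normalization, $EU_t^S(\tau)$ is exactly the worst case over the outsiders' actions. All my separable counterexamples are normalized in this way.

**Definition 3.** A coalition $S$ *$\varepsilon$-blocks* $\sigma$ if there is a profile $\tau$ with $EU^S_t(\tau)\ge EU_t(\sigma)+\varepsilon$ for all $t\in S$. Given a common prior, $\sigma$ is *$(\varepsilon,p)$-stable* if every $\varepsilon$-blocking coalition has $\pi(S)\le p$.

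With infinitely many types, a positive $\varepsilon$ is unavoidable. The reason is familiar from overlapping generations models (Hendricks, Judd and Kovenock 1980).

**Example 4.** Let $T=\{0,1,\dots\}$ and $\theta(t)=t\bmod3$. An agent with payoff type $\theta$ can *keep*, producing $1/6$ for $\theta$, or *give*, producing $1$ for $\theta-1$. Let $P(t,t+1)=1/6$, let $P(t,t-1)=1/3$ for $t\ge1$, and put the remaining probability on $t$. Then $\pi(t)=2^{-t-1}$ is a common prior. If type $t$ gives with probability $g_t$, then
$$12\,EU_t=1-g_t+2g_{t+1}\qquad(t\ge1).$$

In every profile, some coalition can make all its members strictly better off. If $g_t>0=g_{t+1}$ for some $t$, then $\{t\}$ gains by keeping. If $g\equiv0$, then $\{1,2,\dots\}$ gains by giving. Otherwise, there is $t_0\ge1$ with $g_t>0$ for all $t\ge t_0$. These types all gain by lowering each $g_t$ by $\delta_t$, where $0<\delta_t\le g_t$ and $\delta_{t+1}<\delta_t/2$.

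## 4 Stable cooperation under a common prior

### 4.1 A bargaining procedure

Fix $\eta>0$ and $\gamma\in[0,1)$, and let $\tilde u:=u+\eta$. A *state* is a function $c\colon T\times A\to(0,\infty)$, where $c(s,a)$ is the credit that type $s$ has earned through action $a$. Given a state, define
$$z(s):=\sum_ac(s,a),\qquad \xi:=c/z,\qquad \psi:=\xi^{1-\gamma},\qquad w:=\gamma+(1-\gamma)z,$$
$$x(t):=\int\sum_a\psi(s,a)\,\tilde u(s,a,t)\,P(t,ds),\qquad \lambda:=w/x,$$
$$g(s,a):=\int\tilde u(s,a,t)\,\lambda(t)\,P(s,dt),\qquad \Phi(c):=\psi g.$$
The procedure starts at $c^0\equiv1/|A|$ and sets $c^{j+1}:=\Phi(c^j)$. Superscripts on the other quantities indicate the state from which they are computed.

Each type divides its effort $\xi$ in proportion to past credit. Type $t$ then hands out a budget $w(t)$ in proportion to the benefits it receives, at the rate $\lambda(t)$ per unit. The parameter $\gamma$ gives everyone a basic income and introduces slightly diminishing returns to effort. We have
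$$1\le\sum_a\psi(s,a)\le|A|^\gamma,\qquad \eta\le x\le(1+\eta)|A|^\gamma.\tag{1}$$

Each integral uses only the beliefs of the type at which it is evaluated. By induction, $c^j$ is bounded, and $c^j(s,\cdot)$ is a function of $h_{2j}(s)$ that does not depend on the type space. Hence
$$\sigma^j(s,a):=\frac{\psi^j(s,a)}{\sum_{a'}\psi^j(s,a')}$$
is induced by a rule $R_j$ of order $2j$. Let $R_\infty$ be the limit of these rules where it exists, and the uniform distribution elsewhere.

### 4.2 Convergence

Let $\varphi(r):=r-1-\log r$. This function is nonnegative and convex, and it decreases on $(0,1]$.

**Proposition 5.** *Let $\gamma\in(0,1)$, and let $\pi$ be a common prior. Put*
$$D:=\gamma^{-1}\log(1+1/\eta)+2\log|A|.$$
*There is a state $c^*$ with $\mathbb Ez^*=1$ such that $\Phi(c^*)=c^*$ and $c^j\to c^*$ almost everywhere, and*
$$\mathbb E\big[w^*\varphi(x^j/x^*)\big]\le(1-\gamma)^jD\qquad\text{for all }j.\tag{2}$$

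*Proof.* Here I treat finite $T$, discarding types of prior probability zero. The argument applies to any function $\tilde u\colon T\times A\times T\to[\eta,1+\eta]$. Appendix A extends it to general $T$.

*Step 1: a fixed point.* For a state with $\mathbb Ez=1$, consider the flow of credit
$$b(s,a,t):=\Pi(s,t)\,\psi(s,a)\,\tilde u(s,a,t)\,\lambda(t).$$
Since $\Pi$ is symmetric, the marginal of $b$ on $t$ is $\pi w$, and its marginal on $(s,a)$ is $\pi\Phi(c)$. In particular, $b$ is a probability distribution, and $\Phi$ preserves the condition $\mathbb Ez=1$.

Let $\Lambda:=1+1/\eta$ and $z_0:=\gamma/(\Lambda|A|^\gamma)$. Let $\mathcal C$ be the set of states with
$$\mathbb Ez=1,\qquad z\ge z_0,\qquad c(s,a)\le\Lambda^{1/\gamma}c(s,a')\ \text{ for all }s,a,a'.$$
This set is compact and convex, and it contains $c^0$. By (1), we have $g\ge z_0$, so $\sum_a\psi g\ge z_0$. Also $g(s,a)\le\Lambda g(s,a')$ and $\Lambda^{(1-\gamma)/\gamma}\Lambda=\Lambda^{1/\gamma}$. Thus $\Phi$ maps $\mathcal C$ continuously into itself. Brouwer's theorem gives a fixed point $c^*$. At this point,
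$$g^*=c^*/\psi^*=z^*(\xi^*)^\gamma.\tag{3}$$

*Step 2: contraction.* For $c\in\mathcal C$, let $d(c):=\mathbb E\sum_ac^*\log(c^*/c)\ge0$. Relative entropy does not increase when we pass to marginals, so
$$d(\Phi(c))\le\sum b^*\log\frac{b^*}{b}=(1-\gamma)\,\mathbb E\sum_ac^*\log\frac{\xi^*}{\xi}+\mathbb E\Big[w^*\log\frac{w^*}{w}\Big]+\mathbb E\Big[w^*\log\frac{x}{x^*}\Big].$$
The log-sum inequality gives $w^*\log(w^*/w)\le(1-\gamma)z^*\log(z^*/z)$. The first two terms therefore add up to at most $(1-\gamma)d(c)$.

For the third term, the symmetry of $\Pi$, (3), and Hölder's inequality give
$$\mathbb E[w^*x/x^*]=\mathbb E\sum_a\psi g^*=\mathbb E\Big[z^*\sum_a\xi^{1-\gamma}(\xi^*)^\gamma\Big]\le1=\mathbb Ew^*.$$
Since $\log r=r-1-\varphi(r)$, it follows that
$$d(\Phi(c))+\mathbb E\big[w^*\varphi(x/x^*)\big]\le(1-\gamma)\,d(c).\tag{4}$$

*Step 3: the initial distance.* Let $H:=\mathbb E[z^*\log z^*]$. By (1), the $(s,t)$-marginal of $b^*$ has density at most $w^*(t)\Lambda|A|^\gamma$ with respect to $\Pi$. Its marginals are $\pi z^*$ and $\pi w^*$. Passing to the first marginal, and then using the convexity of $r\log r$, we get
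$$H\le\mathbb E[w^*\log w^*]+\log(\Lambda|A|^\gamma)\le(1-\gamma)H+\log\Lambda+\gamma\log|A|.$$
Thus $H\le\gamma^{-1}\log\Lambda+\log|A|$, and $d(c^0)\le H+\log|A|\le D$.

Now (4) gives $d(c^j)\le(1-\gamma)^jD$, and also (2). By Pinsker's inequality,
$$\mathbb E\sum_a|c^j-c^*|\le\sqrt{2D(1-\gamma)^j},\tag{5}$$
which proves convergence. ∎

Step 3 is what makes the bound independent of the type space. The basic income limits how much credit can accumulate with very unlikely types.

### 4.3 Stability

**Theorem 6.** *Fix an environment and $\varepsilon\in(0,1]$. Run the procedure with*
$$\eta=\varepsilon/2,\qquad\gamma=\frac{\varepsilon}{8+4\log|A|}.$$
*In every type space with a common prior, the rule $R_j$ of order $2j$ induces an $(\varepsilon,\gamma^{-5}e^{-\gamma j})$-stable profile, and $R_\infty$ induces an $(\varepsilon,0)$-stable profile.*

*Proof.* Suppose that $S$ $\varepsilon$-blocks $\sigma^j$ using $\tau$, and that $\pi(S)>0$. Write $y(t):=EU_t^S(\tau)$ and $M:=\int_Sw^*\,d\pi\ge\gamma\pi(S)$.

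Identity (3) holds at any fixed point and implies $g^*\le z^*$. By the symmetry of $\Pi$,
$$\int_S\lambda^*y\,d\pi\le\int_S\sum_a\tau(s,a)g^*(s,a)\,\pi(ds)\le\int_Sz^*\,d\pi\le\frac M{1-\gamma}.$$
For $t\in S$, blocking, (1), and $y\le1$ give
$$x^j(t)\le|A|^\gamma\big(EU_t(\sigma^j)+\eta\big)\le|A|^\gamma\big(y(t)-\varepsilon/2\big)\le|A|^\gamma(1-\varepsilon/2)\,y(t).$$
We combine these bounds, using $1/(1-\gamma)\le e^{2\gamma}$ and $\gamma(2+\log|A|)=\varepsilon/4$:
$$\frac1M\int_Sw^*\,\frac{x^j}{x^*}\,d\pi\le\frac{|A|^\gamma(1-\varepsilon/2)}{1-\gamma}\le e^{-\varepsilon/4}.\tag{6}$$
Jensen's inequality and (2) now imply $M\varphi(e^{-\varepsilon/4})\le De^{-\gamma j}$.

Since $\varepsilon\ge8\gamma$, we have $\varphi(e^{-\varepsilon/4})\ge\varepsilon^2/48\ge\gamma^2$. Moreover, $D\le 2/(\gamma\varepsilon)+1/(2\gamma)\le\gamma^{-2}$. Hence $\pi(S)\le M/\gamma\le\gamma^{-5}e^{-\gamma j}$.

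The profile induced by $R_\infty$ equals $\psi^*/\sum_a\psi^*$ almost everywhere. By symmetry, a $\pi$-null set is $P(t,\cdot)$-null for almost every $t$, so the two profiles also have the same payoffs almost everywhere. An $\varepsilon$-blocking coalition of positive probability would thus give (6) with $x^*$ in place of $x^j$. This reads $1\le e^{-\varepsilon/4}$, a contradiction. ∎

### 4.4 A matching lower bound

For $m\ge2$, let $\mathcal E_m$ be the following environment. A payoff type is a pair $(i,v)$ of a *layer* $i\in\mathbb Z_3$ and a *value* $v\in[m]:=\{1,\dots,m\}$. The action set is $[m]$. By taking action $a$, an agent in layer $i$ produces utility $1$ for the payoff type $(i+1,a)$ and $0$ for all others.

The following lemma hides a profitable trade beyond the first $k$ orders of belief. I state it for general $K$, for use in Section 5.1.

**Lemma 7.** *Let $m$ be even, $K\ge1$, $1<B\le m/6$, and $k\ge1$. Put*
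$$\beta:=\frac B{K^2},\qquad b:=\frac1{1+K\beta},\qquad Z:=1+(\beta-K^{-2})\sum_{j=0}^{k-1}\beta^j.$$
*For every rule of order $k$ in $\mathcal E_m$, there are a finite $K$-consistent type space, a coalition $S$ with $\pi(S)=1/(2Z)$, and a profile $\tau$, such that all $t\in S$ satisfy*
$$EU_t^S(\tau)\ge B\cdot EU_t(\sigma),\qquad EU^S_t(\tau)\ge\frac{bB}{2m^2},\qquad\pi(t)\ge\frac2{3m^3Z}.$$
*Here $\sigma$ is the profile induced by the rule. If $K=1$, the type space has a world prior.*

*Proof.* In Appendix B. ∎

**Theorem 8.** *Let $0<\varepsilon\le1/864$ and $k\ge1$. For every rule of order $k$ in $\mathcal E_{12}$, there is a finite type space with a world prior in which a coalition of probability at least $\frac12e^{-864\varepsilon k}$ $\varepsilon$-blocks the induced profile.*

*Proof.* Apply Lemma 7 with $K=1$ and $B=1+864\varepsilon\le2$. Then $Z=B^k\le e^{864\varepsilon k}$ and $b\ge1/3$. Every $t\in S$ gains at least
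$$(1-1/B)\,EU_t^S(\tau)\ge b(B-1)/288\ge\varepsilon.\qquad∎$$

**Corollary 9.** *Let $0<p\le\varepsilon\le1/864$. Consider the least order of a rule that is $(\varepsilon,p)$-stable in all type spaces with a common prior. In every environment it is $O(\varepsilon^{-1}\log(1/p))$, with a constant depending only on $|A|$. In $\mathcal E_{12}$ it is $\Theta(\varepsilon^{-1}\log(1/p))$.*

*Proof.* By Theorem 6, order $2\lceil\gamma^{-1}\log(\gamma^{-5}/p)\rceil$ suffices. By Theorem 8, order at least $\log(1/(2p))/(864\varepsilon)$ is necessary in $\mathcal E_{12}$. ∎

## 5 Discussion

Theorem 6 assumes a common prior and additive separability. I now show what happens when either assumption is relaxed.

### 5.1 Inconsistent priors

Here a multiplicative measure of instability gives an exact answer. Say that $S$ *$(B,\eta)$-blocks* $\sigma$ if some $\tau$ satisfies $EU_t^S(\tau)>B\,(EU_t(\sigma)+\eta)$ for all $t\in S$.

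**Definition 10.** A factor $B\ge1$ is *attainable at $K$* if, for all $\eta,p>0$, there is a finite-order rule with the following property. Every finite $K$-consistent type space contains a set $E$ with $\pi(E)\le p$ that meets every coalition which $(B,\eta)$-blocks the induced profile.

**Theorem 11.** *In every environment, every $B>K^2$ is attainable at $K$. In $\mathcal E_m$ with even $m\ge6K^2$, no $B\in[1,K^2)$ is attainable at $K$.*

*Proof.* Let $\beta:=B/K^2>1$. Run the procedure with $\gamma=0$, and let the rule play $\bar\sigma:=J^{-1}\sum_{j<J}\xi^j$. We have $g^j=z^{j+1}\xi^{j+1}/\xi^j$, $z^0=1$, and $z^j=\lambda^jx^j$. Therefore
$$\prod_{j<J}g^j(s,a)\le|A|\,z^J(s)\prod_{j<J}\lambda^j(s)x^j(s).$$
Let $\bar\lambda:=\prod_{j<J}(\lambda^j)^{1/J}$. Hölder's inequality and the inequality of arithmetic and geometric means give
$$\sum_tP(s,t)\,\tilde u(s,a,t)\,\bar\lambda(t)\le\big(|A|z^J(s)\big)^{1/J}\,\bar\lambda(s)\,\big(EU_s(\bar\sigma)+\eta\big).\tag{7}$$

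By $K$-consistency, $\mathbb Ez^{j+1}\le K\,\mathbb E[\lambda^jx^j]=K\,\mathbb Ez^j$. Markov's inequality shows that $E:=\{|A|z^J>(K\beta)^J\}$ has probability at most $|A|\beta^{-J}$. This is at most $p$ for large $J$.

Suppose that $S$ is disjoint from $E$. Using $K$-consistency again, and then (7), we find for every $\tau$ that
$$\sum_{t\in S}\pi(t)\bar\lambda(t)\,EU^S_t(\tau)\le K\cdot K\beta\sum_{s\in S}\pi(s)\bar\lambda(s)\big(EU_s(\bar\sigma)+\eta\big).$$
So $S$ does not $(B,\eta)$-block.

For the second claim, choose $B'\in(B,K^2)$ and apply Lemma 7 with $B'$. Now $\beta=B'/K^2<1$, so $Z\le1/(1-\beta)$ for every $k$. For $t\in S$, both $\pi(t)$ and
$$EU^S_t(\tau)-B\cdot EU_t(\sigma)\ge(1-B/B')\,EU_t^S(\tau)$$
are thus bounded below by positive constants that do not depend on the rule or its order. Definition 10 fails for small $p$ and $\eta$. ∎

Choosing an action uniformly at random gives every type at least $1/|A|$ of its best possible payoff. If beliefs are unrestricted, finite reasoning cannot improve this guarantee.

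**Proposition 12.** *For every finite-order rule in $\mathcal E_m$, there is a finite type space in which the rule gives every type at most $1/(2m)$, while another profile gives every type $1/2$.*

*Proof.* Let the rule have order $k\ge1$. Consider chains $t_0,t_1,\dots$ in which $t_j$ has payoff type $(i-j,v_j)$ and assigns probability $1/2$ each to $t_j$ and $t_{j+1}$. The word $(i;v_0,\dots,v_k)$ determines $h_k(t_0)$, and hence the mixed action of $t_0$. Let $a$ be a least likely action, and define the successor of this word to be $(i+1;a,v_0,\dots,v_{k-1})$.

There are finitely many words, so the successor map has a cycle. Take the words on the cycle as types. Each has payoff type $(i,v_0)$ and assigns probability $1/2$ each to itself and its predecessor. Its hierarchy of order $k$ is then the one determined by its word. Its predecessor therefore serves it with probability at most $1/m$. If instead every type serves its successor, all receive $1/2$. ∎

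### 5.2 Additive separability

Let $\Theta$ be finite, and fix a world prior. In world $\omega$, a profile determines the frequencies $\nu_\omega\in\Delta(\Theta\times A)$ of payoff types and actions. Suppose that type $t$ receives the conditional expectation of $U_{\theta(t)}(\nu_\omega)$ given $t$, for functions $U_\theta\colon\Delta(\Theta\times A)\to[0,1]$. Linear functions give the payoffs of Section 3. Concave functions allow for diminishing returns and complementarities across the multiverse.

A coalition now *$\varepsilon$-blocks* if it has a strategy that raises each member's payoff by at least $\varepsilon$, whatever the outsiders do.

Scarf (1971) proves that the $\alpha$-core is nonempty in every game with finitely many players, compact convex Euclidean strategy sets, and continuous quasi-concave payoffs. So if the $U_\theta$ are continuous and concave, every finite type space has an exactly stable profile.

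**Theorem 13.** *There are a finite set $\Theta$, three actions, concave piecewise linear functions $U_\theta$, a continuum of types with a world prior, and $\varepsilon>0$, such that every Borel profile is $\varepsilon$-blocked by a coalition of prior probability greater than $\varepsilon$.*

*Proof.* In Appendix C. ∎

In particular, no rule of finite or infinite order is $(\varepsilon,\varepsilon)$-stable in this example. Knowing the prior does not help.

## 6 Conclusion and future work

With bounded, additively separable utilities and finitely many actions, approximately stable ECL does not require a shared model of the multiverse. If the agents' beliefs are consistent with some prior, each can find its action from finitely many orders of its own beliefs. The worst-case depth is determined up to constants by Corollary 9. Neither consistency nor separability can simply be dropped.

Several questions remain open.

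- What is the optimal dependence on the number of actions? My bounds match only when this number is fixed.
- Which non-separable values admit finite-order rules? The counterexample relies on strong complementarities.
- In environments where stability is compatible with gains over a Nash equilibrium, can a finite-order rule deliver both?
- When does adopting a particular rule provide good evidence that others adopt it too?

## A Proof of Proposition 5 for general type spaces

Choose increasingly fine finite partitions $\mathcal P_n$ that generate the Borel sets of $T$. Regard the cells of positive probability as types. Give each pair of cells its $\Pi$-measure, and replace $\tilde u$ by its $\Pi$-average on that pair (or by $\eta$ on null pairs).

The finite case applies to this space, with the same $D$. Denote its update by $\Phi_n$, its iterates by $c_n^j$, and its fixed point by $c_n^*$. We view its states as functions on $T$. They belong to the set $\mathcal C$ defined by the conditions of Step 1, which is closed in $L^1$.

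I first show that for $\mathcal P_n$-measurable states $c_n\in\mathcal C$,
$$c_n\to c\ \text{ in }L^1\quad\Longrightarrow\quad x_n\to x\ \text{ and }\ \Phi_n(c_n)\to\Phi(c)\ \text{ in }L^1.\tag{8}$$
Let $(s,t)\sim\Pi$. Since $z_n\ge z_0$, the bounded functions $\psi_n$ converge to $\psi$ in probability. The function $x_n$ is the conditional expectation of $\sum_a\psi_n(s,a)\tilde u(s,a,t)$ given the cell of $t$. Conditional expectation is an $L^1$ contraction, so martingale convergence gives $x_n\to x$.

Since $w_n\to w$ in $L^1$ and $x_n\ge\eta$, we also have $\lambda_n\to\lambda$ in $L^1$. Next, $g_n(s,a)$ is the conditional expectation of $\tilde u(s,a,t)\lambda_n(t)$ given the cell of $s$. Hence $g_n\to g$, and then $\psi_ng_n\to\psi g$, in $L^1$. This proves (8).

By induction, $c_n^j\to c^j$ for each $j$. Let $\delta_j:=\sqrt{2D(1-\gamma)^j}$. By (5),
$$\limsup_{n,n'\to\infty}\|c_n^*-c_{n'}^*\|_1\le2\delta_j\qquad\text{for every }j.$$
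So $c_n^*$ converges to some $c^*\in\mathcal C$, which is a fixed point by (8). The bounds $\|c^j-c^*\|_1\le\delta_j$ are summable, so $c^j\to c^*$ almost everywhere. Finally, (2) passes to the limit by (8) and Fatou's lemma. ∎

## B Proof of Lemma 7

Let $f:=1-b$, so that $f/b=K\beta$. All beliefs will have the form $P(t,\cdot)=\frac12\delta_t+\frac12N(t,\cdot)$. I call a draw from $N(t,\cdot)$ the *partner* of $t$.

**A reference space.** Take one type for each payoff type $(i,v)$. Its partner has a uniformly random value. The partner lies in layer $i+1$ with probability $f$, and in layer $i-1$ with probability $b$.

Apply the rule in this space. Let $q_i(a)$ be the probability of action $a$, averaged over the $m$ types in layer $i-1$. Let $V_i$ consist of $m/2$ values with the smallest $q_i$, and let $\bar q_i$ be the mean of $q_i$ on $V_i$. Put $\Delta_i:=1/m-\bar q_i\ge0$. Then
$$r_i(a):=2\big(q_i(a)+\Delta_i\big)\qquad(a\in V_i)$$
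is a probability distribution on $V_i$. It satisfies
$$r_i(a)\ge2q_i(a),\qquad 2/m^2\le r_i(a)\le6/m.\tag{9}$$
Indeed, on $V_i$ the function $q_i$ is at most its mean outside $V_i$, which is $\bar q_i+2\Delta_i\le2/m$. This gives the upper bound. Applying the same estimate to the other $m/2-1$ elements of $V_i$ gives $q_i(a)\ge1/m-(m-1)\Delta_i$. Thus $m(q_i(a)+\Delta_i)\ge1/m$, which is the lower bound.

For $v\in[m]$, define a distribution $Q_i(\cdot\mid v)$ on $V_i$. If $v\notin V_i$, let it equal $r_i$. If $v\in V_i$, let $Q_i(v\mid v):=Br_i(v)\le1$, and spread the remaining mass over $V_i\setminus\{v\}$ in proportion to $r_i$. In both cases,
$$\rho_i(a,v):=\frac{Q_i(a\mid v)}{Br_i(a)}\in[0,1].$$

**The type space.** Level $0$ consists of types $(i,v,a)$ with $a\in V_{i+1}$, of weight $r_{i+1}(a)/(3m)$. For $1\le j\le k$, level $j$ consists of types $[j,i,v]$, of weight $(\beta-K^{-2})\beta^{j-1}/(3m)$. In each case, the payoff type is $(i,v)$. The weights are positive and sum to $Z$. Dividing by $Z$ gives $\pi$.

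The partner probabilities are as follows, for all values $v'$ and all admissible $a'$.

| Type | Partner | Probability |
|---|---|---|
| $(i,v,a)$ | $(i-1,v',a')$ | $\frac bm\,Br_i(a')\,\rho_i(a',v)$ |
| $(i,v,a)$ | $(i+1,v',a')$ | $\frac fm\,\rho_{i+1}(a,v')\,r_{i+2}(a')$ |
| $(i,v,a)$ | $[1,i+1,v']$ | $\frac fm\,(1-\rho_{i+1}(a,v'))$ |
| $[1,i,v]$ | $(i-1,v',a')$ | $\frac bm\,\frac B{B-1}\,r_i(a')\,(1-\rho_i(a',v))$ |
| $[j,i,v]$, $j\ge2$ | $[j-1,i-1,v']$ | $b/m$ |
| $[j,i,v]$, $j<k$ | $[j+1,i+1,v']$ | $f/m$ |
| $[k,i,v]$ | itself | $f$ |

For every type below level $k$, the partner's payoff type has the same distribution as in the reference space. Moreover, the partner's level is at most one higher. Induction on $n$ shows that a type at level $j$ has the reference hierarchy $h_n$ of its payoff type whenever $n\le k-j$. In particular, the rule acts at level $0$ exactly as in the reference space.

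**Consistency.** Take $s$ in layer $i-1$ and $t$ in layer $i$. By the table, $N(s,t)$ and $N(t,s)$ are either both zero or both positive. In the latter case, using $\beta-K^{-2}=(B-1)/K^2$, we obtain
$$\frac{\pi(s)N(s,t)}{\pi(t)N(t,s)}=\begin{cases}f/(bB)=1/K&\text{if both are at level }0,\\ fK^2/(bB)=K&\text{if they are at levels }0\text{ and }1,\\ f/(b\beta)=K&\text{otherwise.}\end{cases}$$
So the space is $K$-consistent. If $K=1$, we obtain a world prior by drawing $(s,t)$ with probability $\pi(s)N(s,t)$ and letting the population be $\frac12(\delta_s+\delta_t)$.

**The coalition.** Let $S:=\{(i,v,a):v\in V_i\}$, so that $\pi(S)=1/(2Z)$. Under $\tau$, let type $(i,v,a)$ play $a$.

A member $t=(i,v,a)$ benefits only from partners in layer $i-1$, and these are all at level $0$. Hence
$$EU_t(\sigma)=\frac b2\,q_i(v),\qquad EU_t^S(\tau)=\frac12\cdot\frac m2\cdot\frac bm\,Q_i(v\mid v)=\frac{bB}4\,r_i(v).$$
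All three inequalities of the lemma now follow from (9). ∎

## C Proof of Theorem 13

### C.1 A parity relation with no measurable solution

Label the vertices of the infinite rooted binary tree independently and uniformly with pairs $\kappa=(j,b)\in\{1,\dots,100\}\times\{0,1\}$. Let $\Omega$ be the space of labelings. For $\omega\in\Omega$, write $\kappa(\omega)$ for the root label and $\omega_1,\omega_2$ for the two subtrees. These three objects are independent, and each subtree is distributed like $\omega$.

Define
$$G_{j,0}(z_1,z_2):=\min\{1,\max\{0,\,204|z_1-z_2|-j\}\},\qquad G_{j,1}:=1-G_{j,0},$$
and let $F_\kappa:=\min\{G_\kappa,1/2\}$. The next lemma is a version of the parity argument of Simon and Tomkowicz (2018).

**Lemma 14.** *There are no Borel maps $c_0,c_1\colon\Omega\to[0,1]$ such that, for both $\ell\in\{0,1\}$, the inequality*
$$\big|c_\ell(\omega)-F_{\kappa(\omega)}\big(c_{1-\ell}(\omega_1),c_{1-\ell}(\omega_2)\big)\big|\le1/408$$
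*holds with probability at least $0.99$.*

*Proof.* Suppose there are such maps. For fixed arguments, $G_{j,b}$ lies strictly between $0$ and $1$ for at most one $j$. By independence, $c_\ell$ is therefore within $1/408$ of $\{0,1/2\}$ with probability at least $0.98$.

If both arguments are that close to $\{0,1/2\}$, then $G_{j,0}$ equals $0$ when they are near the same point, and $1$ otherwise. Let $\chi_\ell:=1$ if $c_\ell<1/4$, and $\chi_\ell:=-1$ otherwise. With probability at least $0.95$, we then have
$$\chi_\ell(\omega)=(-1)^b\,\chi_{1-\ell}(\omega_1)\,\chi_{1-\ell}(\omega_2).$$

Let $\mathcal G_n$ be generated by the labels at depth less than $n$, and put $a_n:=\max_\ell\mathbb E\big|\mathbb E[\chi_\ell\mid\mathcal G_n]\big|$. Independence gives $a_0\le0.1$ and $a_{n+1}\le a_n^2+0.1$. Thus $a_n\le1/2$ for all $n$. But martingale convergence gives $a_n\to1$. ∎

### C.2 The game

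**Circuits.** Consider directed graphs in which each node has one or two inputs. Think of a node as computing $\max\{0,1-I\}$, where $I$ is the sum of its inputs.

A node with one input computes $\neg z:=1-z$. To compute $z\odot z':=\max\{0,z+z'-1\}$, apply two new *auxiliary* one-input nodes to $z$ and $z'$, and feed them into a two-input node and nowhere else. Two-input nodes will occur only in this way. McNaughton (1951) proves that every continuous map $[0,1]^n\to[0,1]$ with finitely many affine pieces, all with integer coefficients, is given by a formula in $\neg$ and $\odot$.

For each label $\kappa$, build a finite circuit with the following parts:

- two *receivers* $r_1,r_2$, each with one external input;
- a directed cycle of three one-input nodes, one of which is called $h$;
- a formula whose output node $o$ computes $1-\min\{G_\kappa(r_1,r_2),h\}$;
- two *senders* $s_1,s_2$, each with input $o$.

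Add further nodes with input $h$ until all circuits have the same number $N-2$ of nodes.

**Types and worlds.** The types are the triples $(\omega,\ell,e)$, where $\ell\in\{0,1\}$ and $e$ is a node of the circuit for $\kappa(\omega)$. The payoff type is $(\kappa(\omega),\ell,e)$.

Nature draws a world $(\omega,\ell)$, with $\ell$ uniform and independent of $\omega$. Its population consists of $N$ types in equal shares: all types $(\omega,\ell,e)$, and the two visiting senders $(\omega_i,1-\ell,s_i)$.

Every type other than a sender knows its world. The sender $(\omega,\ell,s_i)$ assigns probability $1/2$ to the world $(\omega,\ell)$. With the remaining probability, it is visiting a world $(\omega',1-\ell)$, where $\omega'$ is drawn conditionally on $\omega_i'=\omega$.

**Projects.** Each node owns a project. The project's *team* consists of the owner and the nodes to which the owner is an input. The external input of $r_i$ is the visiting sender $s_i$. The three actions are to work on one's own project, on that of one's first input, or on that of one's second input, if there is one.

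The *level* of a project is the least probability with which a team member works on it. Formally, levels are the following functions of the frequencies $\nu$.

- If $e$ is not a sender, the project of $(\kappa,\ell,e)$ has level $N\min\nu(\theta,a)$. The minimum is over the team's payoff types $\theta$, each paired with the action $a$ of working on this project.
- The project of a sender $(\kappa,\ell,s_i)$ has level
$$N\min\Big\{\sum_{\kappa'}\nu\big((\kappa',\ell,s_i),\text{own}\big),\ \sum_{\kappa'}\nu\big((\kappa',1-\ell,r_i),\text{first input}\big)\Big\}.$$
This is also the input level of each receiver $(\kappa',1-\ell,r_i)$.

All levels are nonnegative, concave, and piecewise linear in $\nu$.

**Utilities.** Fix a small $\delta>0$, and let $\varepsilon:=\delta^2$. A node's utility is the level of its own project, plus $1+\delta$ times the total level of its inputs. For senders, this utility is doubled. At the end, we can rescale all utilities into $[0,1]$ and reduce $\varepsilon$ accordingly.

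A sender's input level vanishes in the worlds it visits, and its own level vanishes in its home world. Thus the expected payoff of every type $(\omega,\ell,e)$ has the form
$$f_e+(1+\delta)I_e,\qquad\text{with }f_e+I_e\le1.\tag{10}$$
Here $I_e$ is the total input level in the world $(\omega,\ell)$, and $f_e$ is the level of the type's own project. For a sender, $f_e$ is averaged over the worlds it visits.

### C.3 Stability forces the parity relation

Suppose that some profile has no $\varepsilon$-blocking coalition of probability greater than $\varepsilon$. Below, constants in $O(\cdot)$ depend only on the circuits.

Call a type *bad* if its payoff is at most $1-\varepsilon$ and the following holds.

- If it is not a sender, every other member $e'$ of its team has $I_{e'}\le1-\delta$.
- If it is a sender, then $f_o\ge\delta$ in its home world.

A sender's team includes the corresponding receivers in all the worlds it visits. A bad sender works on its own project with probability at most $1-\delta$, so all these receivers also have $I_{e'}\le1-\delta$.

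In both cases, (10) shows that every team member other than the owner receives at most $1+\delta-\varepsilon$. By working only on the project, the team guarantees the owner at least $1$, and the other members at least $1+\delta$. So the team of a bad type $\varepsilon$-blocks.

For a fixed payoff type of the owner, the teams for different $\omega$ are disjoint. The union of the bad teams is therefore a Borel $\varepsilon$-blocking coalition. Its prior probability is at least $1/(2N)$ times the probability of the corresponding set of $\omega$. There are finitely many payoff types. Hence, outside a set of $\omega$ of probability $O(\delta^2)$, no type $(\omega,\ell,e)$ is bad.

Fix such an $\omega$ and either $\ell$. By (10), each node $e$ other than a sender either satisfies
$$1-I_e-2\delta\le f_e\le1-I_e,\tag{11}$$
or is an input to a node $e'$ with $I_{e'}>1-\delta$. If $e$ is not auxiliary, it is the only input of $e'$. Then $f_e>1-\delta$, and (11) holds anyway. So every non-auxiliary one-input node, other than a sender, computes $\neg$ up to $2\delta$. Applying this around the three-cycle gives $|f_h-1/2|\le2\delta$.

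Now consider a two-input node $e$ whose auxiliary nodes have input levels $z$ and $z'$. By (10), $I_e\le\min\{1,2-z-z'\}$. Either $I_e>1-\delta$, or both auxiliary nodes satisfy (11). In both cases,
$$I_e\ge\min\{1,2-z-z'\}-4\delta.$$
Together with (11) for $e$, this gives $|f_e-z\odot z'|\le4\delta$.

Let $z_i(\omega,\ell)$ be the input level of $r_i$, and put $c_\ell(\omega):=1-f_o(\omega,\ell)$. Both are defined for all $\omega$. The formulas are finite, and $G_\kappa(1-z_1,1-z_2)=G_\kappa(z_1,z_2)$. So outside the exceptional set,
$$c_\ell(\omega)=F_{\kappa(\omega)}\big(z_1(\omega,\ell),z_2(\omega,\ell)\big)+O(\delta).\tag{12}$$

In particular, $f_o\ge1/2-O(\delta)\ge\delta$. The senders are not bad, so their payoffs exceed $1-\varepsilon$. By (10), their average project levels exceed $c_\ell(\omega)-2\delta$.

On the other hand, a sender works on the project of $o$ with probability at least $f_o$. So $z_i(\omega,\ell)\le c_{1-\ell}(\omega_i)$ holds in every world. The last two facts imply
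$$\mathbb E\big|c_{1-\ell}(\omega_i)-z_i(\omega,\ell)\big|=O(\delta).$$
Since the functions $F_\kappa$ are Lipschitz, (12) now gives
$$\mathbb E\big|c_\ell(\omega)-F_{\kappa(\omega)}\big(c_{1-\ell}(\omega_1),c_{1-\ell}(\omega_2)\big)\big|=O(\delta)\qquad(\ell=0,1).$$
For sufficiently small $\delta$, Markov's inequality contradicts Lemma 14. ∎
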